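# Globally Optimal Autonomous Learning at Steady State in a Single Finite Chemical Compartment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does chemical learning require infinitely many compartments, or detailed balance? We show that it requires neither. Consider any irreducible stochastic reaction network with finitely many states, hidden species allowed. Suppose its rate constants are positive polynomials of parameters in a cube, and its visible states are pairwise incomparable, as they are for on/off nodes. We attach a fixed module of mass-action reactions in the same compartment. For every finite irreducible Markov environment whose displayed states the network can produce, $\tilde O(\varepsilon^{-2})$ molecules bring the expected steady-state relative entropy within $\varepsilon$ of its *global* minimum over the cube. The steady-state distribution of the parameters is pointwise close to a Bayesian posterior. The constants depend on the network and the environment. The proof rests on a new perturbation theorem for lattice walks on analytic landscapes, with rates bounded above and below. Up to logarithmic factors, errors in detailed balance change the logarithm of the steady state by at most their size times the diameter of the lattice. Learning takes time polynomial in $1/\varepsilon$ when the loss has no barriers. In general our time bound is exponential.

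## I. Introduction

A cell that builds an internal model of its surroundings must do so in one compartment, with finitely many molecules and no outside supervision. Stochastic chemical reaction networks (CRNs) can represent rich probability distributions [2,3], so they are natural candidates for such models. It is much less clear how a network could fit its own parameters.

Poole, Ouldridge and Gopalkrishnan [1] showed that chemical feedback can carry out the Boltzmann machine learning rule on a detailed balanced CRN. Their derivation takes the limit of infinitely many vesicles, infinitely many potential molecules and an infinite separation of time scales. They also showed that the fully stochastic version of their circuit can halt through extinction. Even in the limit, the circuit performs gradient descent, which need not find the best model when some species are hidden.

Other chemical schemes implement expectation–maximization in deterministic kinetics [4,5], again without a global guarantee. Nonequilibrium steady states have been trained with approximate local gradients [6]. Stochastic CRNs can also simulate Turing machines with small error [7], so an optimizer could in principle be programmed into one. Our question is what a few unprogrammed reactions can achieve at steady state.

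We give a module of $6d+5$ species that trains $d$ parameters of a finite network in a single compartment, under the assumptions of Section II. The network may have hidden species and need not be detailed balanced. The module needs only one copy of the network, and its steady state concentrates on the global optimum. It estimates gradients by random perturbation of the parameters, an idea from stochastic approximation [8], and it uses noise to escape local optima, as Langevin algorithms do [9,10].

The main difficulty is that finite chemistry implements such an algorithm only approximately, and metastable systems can amplify small errors. Existing estimates are too weak for our purpose:

- Bounds based on the spectral gap [11] in general lose a factor exponential in the inverse temperature.
- Entrywise bounds for Markov chains [12,13] grow with the number of states when every rate is perturbed.
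- Large deviation theory [14,15] describes the leading exponential order in a small-noise limit.

We prove a bound that is optimal up to logarithmic factors. It uses resolution of singularities, which has previously been applied to Bayesian asymptotics [17] and to low-temperature Langevin dynamics [18].

## II. Background

### A. Trainable Chemical Reaction Networks

We use stochastic mass-action kinetics in unit volume. A reaction $I^r\to O^r$ with rate constant $k_r$ fires in state $x$ at rate $k_r\prod_i x_i!/(x_i-I^r_i)!$.

Every power of a count is a nonnegative combination of its falling factorials. We may therefore multiply a rate by any polynomial with nonnegative coefficients in the counts of spectator species. Doing so amounts to finitely many parallel catalyzed reactions.

A **model** is a CRN with the following properties.

1. It has a finite, closed, irreducible set of states $\Gamma$.
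2. Each rate constant $k_r(y)$ is a polynomial in $y\in[0,1]^d$ that is positive on the cube.
3. Some species are called visible, with counts $x^V$. No element of $\mathcal V=\{x^V:x\in\Gamma\}$ is componentwise below another.

Property 3 holds whenever the total visible count is conserved, as it is for the on/off nodes of chemical Boltzmann machines [2].

Write $G_y$ for the generator, $\pi_y$ for its steady state, and $\pi_y(q)$ for the probability that $x^V=q$. By the Markov chain tree theorem, these probabilities are positive rational functions of $y$ with no poles on the cube.

Training the energies of a finite detailed balanced CRN within bounded ranges is a special case. Take $k_r(y)=k_r\prod_a\lambda_a(y_a)^{I^r_a}$ with each $\lambda_a$ positive, affine and nonconstant. If $\pi$ is the original equilibrium, then
$$\pi_y(x)\propto\pi(x)\prod_a\lambda_a(y_a)^{-x_a}.\tag{1}$$

### B. Environments and Learning

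An **environment** is a finite irreducible continuous-time Markov chain with states $e$, generator $\mathcal E$ and steady state $\hat\psi$. In state $e$ it displays counts $q(e)\in\mathcal V$ of species that the learner may use only as catalysts. It may have hidden states and need not be at equilibrium.

Let $\psi$ be the steady-state distribution of $q(e)$. We do not assume that the model can represent $\psi$. The loss is the relative entropy
$$\mathcal L(y)=\sum_q\psi(q)\log\frac{\psi(q)}{\pi_y(q)}.$$
It is real analytic near the cube and is in general not convex. Observe that
$$e^{-\beta\mathcal L(y)}\propto\prod_q\pi_y(q)^{\beta\psi(q)}.$$
This is the Bayesian posterior, from a uniform prior, after $\beta$ independent observations with frequencies exactly $\psi$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the model and the environment, except in Theorem 2 and its proof, where they depend only on $F$ and $L$. We write $a\asymp b$ for $ca\le b\le Ca$. Error terms for vectors are measured in $\ell^1$, and $\tilde O$ hides a power of the logarithm that depends on $d$.

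### C. Two Results from Geometry

A *unit* is an analytic function with no zeros.

**Resolution of singularities** ([16]; see [17, Theorem 2.3]). Let $f$ be real analytic and nonconstant near $y_0\in\mathbb R^d$, with $f(y_0)=0$. There is a proper analytic map $g$ from a $d$-dimensional analytic manifold to a neighborhood of $y_0$ with two properties. It maps $\{f\circ g\ne0\}$ isomorphically onto $\{f\ne0\}$. Each zero of $f\circ g$ is the origin of local coordinates in which $f\circ g$ and the Jacobian determinant of $g$ are each a monomial times a unit.

**Bobkov's inequality** ([19, Theorem 1.1], specialized to the cube). Let $m$ be a log-concave probability measure on $[0,1]^d$. For a measurable set $B$ with $\delta$-neighborhood $B^\delta$,
$$\sqrt d\,\liminf_{\delta\to0}\frac{m(B^\delta\setminus B)}{\delta}\ge \operatorname{Ent}(m(B)),$$
where $\operatorname{Ent}(z)=-z\log z-(1-z)\log(1-z)$.

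## III. Results Overview

Section IV constructs the learning CRN, which stores its parameters as the compositions of finite pools of molecules. At steady state these pools are distributed exactly as a lattice walk that nearly satisfies detailed balance for the posterior (Proposition 1). Section V shows that, on an analytic landscape, nearly satisfying detailed balance is enough (Theorem 2). Section VI combines the two into our main result (Theorem 3), and Section VII bounds the learning time. The longer proofs are in the Supplementary Information (SI).

## IV. The Single-Compartment Learning CRN

Choose integers $1\le\beta\le N$ and put $\Omega=\beta N$. We add the following species, where $a=1,\dots,d$ and $s\in\{0,1\}$.

- A **pool** of $\Omega$ molecules for each $a$, in the forms $P_a^0$ and $P_a^1$. Let $p_a$ be the count of $P_a^1$. The current parameter is $y=p/\Omega$, with $p\in X=\{0,\dots,\Omega\}^d$.
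- One **probe** molecule for each $a$, in the form $B_a^0$ or $B_a^1$. Let $b_a\in\{0,1\}$ record its form.
- One **switch** molecule, in the form $T^{\rm on}$ or $T^{\rm off}$.
- One **enzyme** molecule, either free ($E$) or loaded ($E_a^s$).
- Two inert catalysts, with counts $N$ and $\beta$.

By Handelman's theorem [20], a polynomial that is positive on the cube is a nonnegative combination of products of the $y_a$ and $1-y_a$. After multiplying terms by powers of $y_1+(1-y_1)$, we can write $k_r(y)=K_r(y,1-y)$, where the $K_r$ have nonnegative coefficients and are homogeneous of a common degree $\gamma$.

We also need a mass-action expression $M(x,q)$ that is zero when $x^V=q$ and at least one otherwise. For on/off nodes, take $M=\sum_i(x_i^1q_i^0+x_i^0q_i^1)$. In general, property 3 lets us take
$$M(x,q)=\sum_{v\ne v'\in\mathcal V}\ \prod_i\binom{x^V_i}{v_i}\binom{q_i}{v'_i}.$$

The **learning CRN** consists of the reactions
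$$I^r+T^{\rm on}\xrightarrow{\;N^6K_r(p+\beta b,\ \Omega-p+\beta(1-b))\;}O^r+T^{\rm on},\tag{R1}$$
$$B_a^s+T^{\rm on}\xrightarrow{\;N^4\;}B_a^{1-s}+T^{\rm on},\tag{R2}$$
$$T^{\rm on}\xrightarrow{\;N^4\;}T^{\rm off},\qquad T^{\rm off}\xrightarrow{\;N^2+N^4M(x,q)\;}T^{\rm on},\tag{R3}$$
$$E+B_a^s\xrightarrow{\;1\;}E_a^s+B_a^s,\qquad E_a^s+P_a^{1-s}\xrightarrow{\;N^4\;}E+P_a^s,\qquad E_a^s\xrightarrow{\;N^2\;}E.\tag{R4}$$

Every factor above an arrow can be supplied by catalysts. This is therefore *one* mass-action network, whose reactions and rate constants do not depend on $N$, $\beta$ or the environment. The accuracy is set by the initial counts alone.

The mechanism is as follows. Each probe has the catalytic weight of $\beta$ pool molecules, so the rate constant in (R1) is $\Lambda k_r(u(b))$, where
$$\Lambda=N^6(\Omega+\beta)^\gamma,\qquad u(b)=y+\frac{b-y}{N+1}.\tag{2}$$
While the switch is on, the model runs at randomly perturbed parameters. The switch lingers in the off form only when the model matches the environment. This conditions the probes on a match, which favors perturbations that make the current observation more likely. The enzyme then copies the probes into the pools. Nothing here uses detailed balance.

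**Proposition 1.** *Fix a model and an environment. For $N\ge C$ and $1\le\beta\le N$, the joint chain of the environment and the learning CRN is irreducible. The marginal $\mu(p)$ of its steady state is exactly the steady state of a nearest-neighbor walk on $X$ whose rates satisfy, uniformly in $p$,*
$$\kappa(p,p\pm1_a)=\frac12\mp\frac{\partial_a\mathcal L(p/\Omega)}{4N}+O(N^{-2}).\tag{3}$$

Here $1_a$ is the $a$th unit vector. The proof is in SI A. Irreducibility means in particular that no extinction can stop the network.

To generate samples, one can add a free-running copy of the model with rate constants $N^6K_r(p,\Omega-p)$. It does not affect the learner. At steady state and given $p$, its distribution is $\pi_{p/\Omega}+O(N^{-6})$ (SI A).

## V. Steady States on Analytic Landscapes

The error term in (3) need not be a gradient, and it may vary irregularly with $p$. The next theorem controls its effect.

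**Theorem 2.** *Let $F$ be real analytic on a neighborhood of $[0,1]^d$, and let $L\ge1$. There is a constant $C=C(F,L)$ with the following property. Let $\Omega\ge2$ be an integer, let $0\le\beta\le\Omega$ and $\xi>0$, and put $U(p)=\beta F(p/\Omega)$. Consider a walk on $X=\{0,\dots,\Omega\}^d$ that jumps between nearest neighbors at rates $\kappa(p,p')\in[1/L,L]$, with*
$$\left|\log\frac{\kappa(p,p')}{\kappa(p',p)}+U(p')-U(p)\right|\le\xi.\tag{4}$$
*Then its steady state $\mu$ and the Gibbs distribution $\Pi\propto e^{-U}$ satisfy*
$$\max_{p\in X}\left|\log\frac{\mu(p)}{\Pi(p)}\right|\le C\,\xi\,\Omega\,(\log\Omega)^{2d+1}.$$

The bound does not depend on $\beta$, and it holds even at exponentially unlikely states. Critical points of $F$ may be degenerate, non-isolated or on the boundary.

The factor $\xi\Omega$ is necessary. If $F=0$ and one coordinate has constant bias $\xi$, then $\log\mu$ varies by exactly $\xi\Omega$. By comparison, the general bound of [12] is of order $\xi\Omega^d$, which in our application is not small for any $d\ge2$.

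The proof (SI B and C) compares the boundary of each level set of $\mu/\Pi$ with the mass between nearby levels, in the manner of elliptic estimates [21]. This requires an isoperimetric inequality, and a Gibbs measure with deep wells has no useful one. We show instead that it is comparable to a sum of polylogarithmically many measures, each of which does have one.

## VI. Global Learning with Hidden Species

**Theorem 3.** *Fix a model and an environment as in Section II. There is a constant $C$ such that the following holds for all $N\ge C$ and $1\le\beta\le N$. Let $\Pi(p)\propto e^{-\beta\mathcal L(p/\Omega)}$ be the posterior on $X$. Then the steady state of the learning CRN satisfies*
$$\max_p\left|\log\frac{\mu(p)}{\Pi(p)}\right|\le\Delta:=C\,\frac\beta N(\log N)^{2d+1}\tag{5}$$
*and*
$$\langle\mathcal L(p/\Omega)\rangle_\mu-\min_{[0,1]^d}\mathcal L\le C\left(\frac{\log N}{\beta}+\frac{(\log N)^{2d+1}}{N}\right).\tag{6}$$

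**Proof.** Let $p'=p+1_a$. Since $\beta/\Omega=1/N$ and $\Omega\ge N$, equation (3) and Taylor's formula give
$$\log\frac{\kappa(p,p')}{\kappa(p',p)}=-\frac{\partial_a\mathcal L(p/\Omega)}N+O(N^{-2})=-\beta\big[\mathcal L(p'/\Omega)-\mathcal L(p/\Omega)\big]+O(N^{-2}).$$
Apply Theorem 2 with $F=\mathcal L$, $L=4$ and $\xi=CN^{-2}$. Since $\Omega\le N^2$, this proves (5).

Fix a global minimizer $y^*$, and let $p^*/\Omega$ be a nearest lattice point. By (5),
$$\mu(p)\le\frac{\mu(p)}{\mu(p^*)}\le\exp\big(2\Delta-\beta[\mathcal L(p/\Omega)-\mathcal L(p^*/\Omega)]\big).$$
Take logarithms and average over $\mu$. The entropy of $\mu$ is at most $d\log(\Omega+1)$, so
$$\beta\big[\langle\mathcal L\rangle_\mu-\mathcal L(p^*/\Omega)\big]\le2\Delta+d\log(\Omega+1).$$
Finally, $\mathcal L(p^*/\Omega)\le\mathcal L(y^*)+C/\Omega$, which gives (6). ∎

By the ergodic theorem, (6) also bounds the long-run average excess loss along almost every trajectory, from any initial state.

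## VII. The Time Cost of Learning

Define the **barrier height**
$$H=\sup_y\ \inf_{\text{paths from }y\text{ to }y^*}\ \Big(\max_{\text{path}}\mathcal L-\mathcal L(y)\Big),$$
where the paths are continuous and stay in the cube.

**Theorem 4.** *In the setting of Theorem 3, start from any state. At all times $t\ge N^Ce^{\beta H+2\Delta}$, the joint chain is within $1/N$ of its steady state in total variation.*

The proof, in SI D, applies the path method of [22] to (5). Now take $\beta=\lfloor N/(\log N)^{2d+2}\rfloor$. Then $\Delta=O(1/\log N)$, and the right side of (6) is $O((\log N)^{2d+3}/N)$. Since $\mathcal L$ is bounded, we obtain the following.

**Corollary 5.** *Fix a model and an environment. For all small $\varepsilon$, there is a choice of $\tilde O(\varepsilon^{-2})$ molecules for which:*

1. *the ratio $\mu/\Pi$ is $1+o(1)$ uniformly on $X$, as $\varepsilon\to0$;*
2. *from any initial state, the expected loss is within $\varepsilon$ of its global minimum at all times after $\varepsilon^{-C}e^{H\cdot\tilde O(1/\varepsilon)}$.*

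The time is polynomial in $1/\varepsilon$ when $H=0$. This holds whenever a homeomorphism maps the cube to a convex set on which $\mathcal L$ is convex, because the loss cannot rise along a segment toward its minimizer. Here are two such classes.

- **Detailed balanced models of the form (1) in which $x^V$ determines $x$.** In the coordinates $\log\lambda_a(y_a)$, the loss is an affine function plus a log-partition function.
- **Models in which each parameter acts affinely on the rates out of one state.** An example is a single driven molecule with hidden conformations and independently trainable rates. Here $G_y=G_0+\sum_ay_aG^{(a)}$, where $G^{(a)}$ vanishes outside one row $x_a$. Use the occupation coordinates of Markov decision theory [23], namely $\pi=\pi_y$ and $f_a=y_a\pi_y(x_a)$. Their range is the convex set in which $\pi$ is a probability vector, $0\le f_a\le\pi(x_a)$, and $\pi G_0+\sum_af_aG^{(a)}(x_a,\cdot)=0$. The loss is convex in $\pi$.

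## VIII. Discussion

Under the assumptions of Section II, a single compartment with finitely many molecules can learn a near-optimal model of a fluctuating environment. The rule is to pause when the model agrees with the environment and to copy the catalysts present during the pause. The randomness of that copying is what carries the pools out of local optima.

The result has several limits.

- The constants are not explicit and may be very large for large models.
- When $H>0$, our time bound is exponential in $1/\varepsilon$.
- Time scales inside the learner are separated by finite powers of $N$. They require either catalysis of high, fixed order or rate constants that depend on the desired accuracy.
- The module is driven, and we have not bounded its dissipation.
- We do not claim that $\varepsilon^{-2}$ molecules are necessary.

Theorem 2 does not refer to chemistry. It applies to any lattice Langevin scheme with biased gradients that meets its hypotheses.

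## IX. Supplementary Information

### A. Reduction to a Lattice Walk

The switch can always be turned on, after which $x$ and $b$ can be steered to any values. The enzyme can be loaded with any $(a,s)$. It can always unload without moving the pool, and it can make any pool step that stays in $X$. The joint chain is therefore irreducible.

For an irreducible generator $A$ on a finite set, with steady state $\pi_A$, every row vector $v$ satisfies
$$\Big\|v-\Big(\sum_iv_i\Big)\pi_A\Big\|_1\le C_A\|vA\|_1.\tag{7}$$
By compactness, one constant serves for all the $G_y$.

**Claim 1.** *Condition the steady state on $e$, on $p$, and on the enzyme being free. With $q=q(e)$ and $y=p/\Omega$,*
$$\mathbb P(b_a=1\mid e,p,\text{free})=\frac12+\frac{\partial_a\log\pi_y(q)}{4N}+O(N^{-2}).$$

**Proof.** Let $\omega$ be the conditional distribution of $x$, $b$ and the switch, and let $\mathcal G$ be the generator of (R1)–(R3). All other transitions leave the conditioning event, at total rate $O(1)$. At steady state, the total flux into the event equals the total flux out. Dividing the master equation by the probability of the event therefore gives
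$$\omega\mathcal G=O(1),\tag{8}$$
however unlikely the event is.

Split $\omega$ into $\omega_{\rm on}(x,b)$ and $\omega_{\rm off}(x,b)$. Put $f=N^2\omega_{\rm on}$, and let $m$ be the total mass of $f$. Let $\Phi$ be the generator that flips each probe at rate one, and let $G$ act on $x$ as $G_{u(b)}$. The off components of (8), and the sum of the on and off components, give respectively
$$f=(1+N^2M)\,\omega_{\rm off}+O(N^{-2}),\qquad f(\Phi+N^{-4}\Lambda G)=O(N^{-2}).\tag{9}$$

Summing the second equation over $x$ removes $G$. By (7), the $b$-marginal of $f$ is then $2^{-d}m+O(N^{-2})$. Since $\Lambda\ge N^6$, the same equation also gives $fG=O((1+m)N^{-2})$. Applying (7) for each $b$ yields
$$f(x,b)=2^{-d}m\,\pi_{u(b)}(x)+O((1+m)N^{-2}).$$
The first equation in (9) now gives
$$\omega_{\rm off}(x,b)=2^{-d}m\,\pi_{u(b)}(x)\,\mathbf 1[x^V=q]+O((1+m)N^{-2}).$$

The total mass of $\omega_{\rm off}$ is $1-m/N^2$, and $c\le\pi_{u(b)}(q)\le1$. Hence $m\asymp1$ for large $N$. Up to an error $O(N^{-2})$, the distribution of $b$ is thus proportional to $\pi_{u(b)}(q)$. By (2),
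$$\pi_{u(b)}(q)=\pi_y(q)\Big[1+\frac{(b-y)\cdot\nabla\log\pi_y(q)}N+O(N^{-2})\Big].$$
Normalizing and summing over those $b$ with $b_a=1$ proves the claim. ∎

**Claim 2.** *Let $\alpha_p$ be the steady-state distribution of $e$, given $p$ and a free enzyme. Then $\max_p\|\alpha_p-\hat\psi\|_1\le C/N$.*

**Proof.** For $\eta>0$, put $R_\eta=\eta(\eta-\mathcal E)^{-1}$. This is a strictly positive stochastic matrix that fixes $\hat\psi$. It does not increase $\ell^1$ distances between probability vectors, and $R_d$ contracts them by a fixed factor $\rho<1$.

Let $j_{p,a,s}(e)$ be the steady-state flux of the reaction that loads $E_a^s$, with pool $p$ and environment $e$. By Claim 1, its normalization is $\hat j_{p,a,s}=\alpha_p+O(1/N)$.

The loaded enzyme unloads at a total rate $\eta$ that depends only on $(p,a,s)$. By the master equation, the probability of this loaded state, as a vector in $e$, is $j_{p,a,s}(\eta-\mathcal E)^{-1}$.

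The free enzyme loads at total rate exactly $d$. Its master equation therefore says that $\alpha_p(d-\mathcal E)$ is a nonnegative combination of these vectors. Hence $\alpha_p$ is a convex combination of vectors $\hat j_{p',a,s}R_\eta R_d$, and
$$\max_p\|\alpha_p-\hat\psi\|_1\le\rho\Big(\max_p\|\alpha_p-\hat\psi\|_1+C/N\Big).$$
Rearranging proves the claim. ∎

**Proof of Proposition 1.** Define $\kappa(p,p')$ as the steady-state flux from pool $p$ to pool $p'$, divided by $\mu(p)$. Flux balance says precisely that $\mu$ is stationary for these rates.

Loading occurs at rate $d$ and unloading at rate at least $N^2$. So, given $p$, the enzyme is free with probability $1-O(N^{-2})$. When a molecule of $P_a^{1-s}$ is present, the loaded enzyme $E_a^s$ converts one with probability $1-O(N^{-2})$. Thus, for $p+1_a\in X$,
$$\kappa(p,p+1_a)=\sum_e\alpha_p(e)\Big[\frac12+\frac{\partial_a\log\pi_y(q(e))}{4N}\Big]+O(N^{-2}).$$
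By Claim 2, replacing $\alpha_p$ with $\hat\psi$ costs $O(N^{-2})$. This gives (3) for upward steps. Downward steps use $b_a=0$ in the same way. ∎

For the free-running copy, condition on $p$ alone. By (3), the flux out of this event is $O(\mu(p))$. The argument for (8), followed by (7), shows that the copy has distribution $\pi_y+O(N^{-6})$.

### B. Decomposing an Analytic Gibbs Measure

In this subsection and the next we use the notation of Theorem 2. The following claim is related to Yomdin's analytic parametrizations [24], which also use logarithmically many charts after discarding a small set.

**Claim 3.** *There are $J\le C(\log\Omega)^d$ smooth injective maps $\varphi_j:[0,1]^d\to[0,1]^d$ such that:*

1. *$\varphi_j$ is $C$-Lipschitz;*
2. *$v_j\le|\det\nabla\varphi_j|\le Cv_j$ for some $v_j>0$;*
3. *$F\circ\varphi_j$ is affine;*
4. *the images cover the cube except for a set of volume at most $\frac12(2\Omega)^{-d}$.*

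**Proof.** If $F$ is constant on the cube, use the identity map. Otherwise, for each $y_0$ in the cube, take a resolution $g$ of
$$f(y)=(F(y)-F(y_0))\prod_ay_a(1-y_a).$$

Work in the given coordinates $t$ at a point of $g^{-1}(y_0)$. Convergent power series form a unique factorization domain, so each factor of $f\circ g$ is a monomial times a unit. The first factor vanishes at the origin, so its monomial $t^\alpha$ is nonconstant, say with $\alpha_1\ge1$. Multiply $t_1$ by the $\alpha_1$th root of the absolute value of its unit. This change of coordinates preserves all the monomial forms and gives
$$F\circ g=F(y_0)\pm t^\alpha.$$
Choose $\rho>0$ so that these forms hold on a neighborhood of the closed cube $|t_i|\le2^{|\alpha|}\rho$.

Finitely many of the smaller open cubes $|t_i|<\rho$ cover the compact fiber $g^{-1}(y_0)$. Since $g$ is proper, they cover the preimage of a neighborhood of $y_0$. Finitely many such neighborhoods cover $[0,1]^d$.

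Split each coordinate cube into open orthants, changing signs so that all $t_i>0$. On an orthant $f\circ g\ne0$, so $g$ is injective and each of $y_a$ and $1-y_a$ has constant sign. The image therefore lies entirely inside or entirely outside $[0,1]^d$. Discard the orthants of the second kind.

The zero sets of the functions $f$ have volume zero. We thus have finitely many injective maps $g:(0,2^{|\alpha|}\rho]^d\to[0,1]^d$, independent of $\Omega$, whose restrictions to $(0,\rho)^d$ cover almost all of the cube.

From each $(0,\rho)^d$, remove the points with some $t_i<c_0\Omega^{-d}$. The Jacobians are bounded, so for small $c_0$ the removed points have images of total volume at most $\frac12(2\Omega)^{-d}$. On what remains, use
$$\zeta=(t^\alpha,t_2,\dots,t_d),$$
which is a diffeomorphism of the positive orthant. Each $\zeta_i$ lies between $\Omega^{-C}$ and $C$. So the remaining set meets at most $C(\log\Omega)^d$ boxes $\prod_i[2^{n_i},2^{n_i+1}]$ with $n_i\in\mathbb Z$.

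On such a box each $t_i$ varies by a factor of at most $2^{|\alpha|}$, so the whole box lies in the domain of $g$. Parametrize it by $\zeta_i=2^{n_i}(1+\tau_i)$ with $\tau\in[0,1]^d$, and set $\varphi(\tau)=g(t(\zeta))$. Then (4) holds by construction.

Each $t_i$ is a bounded constant times a product of fixed real powers of the $1+\tau_k$, which gives (1). The determinant $\det\nabla\varphi$ is a nonzero constant, times such a product, times a unit bounded above and away from zero. This gives (2). Finally, $F\circ\varphi=F(y_0)\pm2^{n_1}(1+\tau_1)$, which gives (3). ∎

For $A\subseteq X$, define its weight and its boundary weight by
$$Z(A)=\sum_{p\in A}e^{-U(p)},\qquad\partial Z(A)=\sum_{p\in A,\ p'\notin A,\ p\sim p'}e^{-U(p)},$$
where $p\sim p'$ means that $p$ and $p'$ are nearest neighbors.

**Claim 4.** *There are nonzero measures $w_1,\dots,w_J$ on $X$ with $w_j(p)\le Ce^{-U(p)}$ and $\sum_jw_j(p)\ge ce^{-U(p)}$, such that for all $j$ and all $A\subseteq X$,*
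$$\partial Z(A)\ge\frac c\Omega\,w_j(X)\operatorname{Ent}\!\Big(\frac{w_j(A)}{w_j(X)}\Big).\tag{10}$$

**Proof.** The *cell* of $p$ is the set of points of the cube within sup-distance $1/(2\Omega)$ of $p/\Omega$. Its volume lies between $(2\Omega)^{-d}$ and $\Omega^{-d}$. Because $\beta\le\Omega$, we have $\beta F=U(p)+O(1)$ within distance $O(1/\Omega)$ of this cell.

Put $dm_j=\Omega^dv_je^{-\beta F(\varphi_j(\tau))}d\tau$ on $[0,1]^d$. This measure is log-concave by Claim 3(3). By Claim 3(2), its image under $\varphi_j$ has density $\asymp\Omega^de^{-\beta F}$ on the range of $\varphi_j$, and density zero elsewhere.

Let $w_j(p)$ be the mass that this image gives to the cell of $p$. The upper bound on $w_j$ is immediate. The lower bound on $\sum_jw_j$ holds because, by Claim 3(4), at least half of each cell is covered.

Let $\tilde A$ be the union of the cells of $A$, and let $B=\varphi_j^{-1}(\tilde A)$. By Claim 3(1), each point of the cube in $B^\delta\setminus B$ is mapped to within $C\delta$ of a face separating a cell of $A$ from a cell of its complement. For small $\delta$, the $C\delta$-neighborhood of one face has volume at most $C\delta\,\Omega^{1-d}$. Hence
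$$m_j(B^\delta\setminus B)\le C\delta\,\Omega\,\partial Z(A).$$
Since $m_j(B)=w_j(A)$, Bobkov's inequality for $m_j/w_j(X)$ gives (10). ∎

### C. Proof of Theorem 2

Put $h=\log\mu+U$. Since $\mu$ and $\Pi$ are both probability distributions, it suffices to bound $\max h-\min h$. Let $A_\theta=\{p:h(p)>\theta\}$.

**Claim 5.** *For $\min h\le\theta<\max h$,*
$$Z(A_\theta\setminus A_{\theta+2\xi})\ge c\,\partial Z(A_\theta).$$

**Proof.** For neighbors $p$ and $p'$, stationarity at $p$ gives $\mu(p')\le2dL^2\mu(p)$. Also $|U(p)-U(p')|\le C$. Hence $|h(p)-h(p')|\le C$.

Consider an edge with $p\in A_\theta$ and $p'\notin A_\theta$. Let $\chi_{pp'}$ be the logarithmic mean of its two fluxes, which lies between them. By the previous paragraph, $\chi_{pp'}\asymp\mu(p)\asymp e^{\theta}e^{-U(p)}$. By (4), the net flux along the edge is
$$\chi_{pp'}\log\frac{\mu(p)\kappa(p,p')}{\mu(p')\kappa(p',p)}\ge\chi_{pp'}\big[h(p)-h(p')-\xi\big].$$
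The net flux out of $A_\theta$ is zero. Summing over its boundary edges therefore gives
$$\sum\chi_{pp'}[h(p)-h(p')]\le\xi\sum\chi_{pp'}.$$

Every difference on the left is positive. By Markov's inequality, the edges with $h(p)-h(p')\le2\xi$ carry at least half of $\sum\chi_{pp'}$. For each such edge, $p\in A_\theta\setminus A_{\theta+2\xi}$. Each $p$ belongs to at most $2d$ edges, and the claim follows. ∎

Let $\theta_k=\min h+2\xi k$, and let $K$ be the number of $k\ge0$ with $\theta_k<\max h$. Then $\max h-\min h\le2\xi K$. Put $z_{j,k}=w_j(A_{\theta_k})/w_j(X)$, which is nonincreasing in $k$.

By Claims 4 and 5, for each $k<K$ there is a $j$ with
$$w_j(X)\,(z_{j,k}-z_{j,k+1})\ge\frac cJ\,\partial Z(A_{\theta_k}).$$
Assign $k$ to one such $j$.

We bound the right side below in two ways. The first is (10). For the second, $A_{\theta_k}$ is nonempty and proper, so $\partial Z(A_{\theta_k})\ge\min e^{-U}$. Meanwhile $w_j(X)\le C(\Omega+1)^d\max e^{-U}$, and $U$ varies by at most $C\Omega$. Together these give
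$$z_{j,k}-z_{j,k+1}\ge\max\big\{\lambda\operatorname{Ent}(z_{j,k}),\ e^{-C_1\Omega}\big\},\qquad\lambda=\frac c{J\Omega}.\tag{11}$$
Decrease $c$ so that $\lambda C_1\Omega\le1$.

Fix $j$, and let $z_1>z_2>\cdots$ be the values $z_{j,k}$ at the indices assigned to $j$. By (11), $z_i\ge e^{-C_1\Omega}$ for every $i$, and $1-z_i\ge e^{-C_1\Omega}$ for $i\ge2$. So, for $i\ge2$,
$$\ell_i:=-\log\min(z_i,1-z_i)\in[\log2,\ C_1\Omega].$$
Since $\operatorname{Ent}(z_i)\ge\ell_i\min(z_i,1-z_i)$, equation (11) has two consequences for $i\ge2$.

- If $z_{i+1}\ge\frac12$, then $1-z_{i+1}\ge(1-z_i)(1+\lambda\ell_i)$. As $\lambda\ell_i\le1$, this gives $\ell_{i+1}\le(1-\lambda/2)\ell_i$.
- If $z_i\le\frac12$, then $z_{i+1}\le z_i(1-\lambda\ell_i)$. This gives $\ell_{i+1}\ge(1+\lambda)\ell_i$.

The sequence crosses $\frac12$ at most once, and each of the two phases lasts at most $C\lambda^{-1}\log\Omega$ steps. Summing over $j$ gives $K\le CJ^2\Omega\log\Omega$. Since $J\le C(\log\Omega)^d$,
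$$\max h-\min h\le C\xi\,\Omega\,(\log\Omega)^{2d+1}.\qquad∎$$

### D. Proof of Theorem 4

Write $\sigma$ for a state of the joint chain, $\mu(\sigma)$ for its steady-state probability, and $W(\sigma,\sigma')$ for the transition rates. There are at most $N^C$ states, of which at most $C$ have any given pool. Every nonzero rate lies between $c$ and $N^C$.

Any two states with the same pool are joined by at most $C$ transitions that leave the pool fixed. Along each transition $\sigma\to\sigma'$, stationarity at $\sigma'$ gives $\mu(\sigma')\ge N^{-C}\mu(\sigma)$. Therefore every state $\sigma$ with pool $p$ satisfies
$$N^{-C}\mu(p)\le\mu(\sigma)\le\mu(p).\tag{12}$$

Fix a state $\sigma^*$ with pool $p^*$. Given a state $\sigma$ with parameter $y$, choose a continuous path from $y$ to $y^*$ along which $\mathcal L\le\mathcal L(y)+H+1/\Omega$. Follow it within distance $C/\Omega$ by a lattice path. Lift this to a sequence of transitions from $\sigma$ to $\sigma^*$, and erase loops. By (5) and (12), every state $\sigma'$ on the resulting path satisfies
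$$\mu(\sigma)\le N^Ce^{\beta H+2\Delta}\mu(\sigma').$$

There are at most $N^C$ such paths, each of length at most $N^C$. For any function $f$, the Cauchy–Schwarz inequality along the paths gives
$$\operatorname{Var}_\mu f\le\sum_\sigma\mu(\sigma)[f(\sigma)-f(\sigma^*)]^2\le t_0\sum_{\sigma,\sigma'}\mu(\sigma)W(\sigma,\sigma')[f(\sigma')-f(\sigma)]^2,$$
where $t_0=N^Ce^{\beta H+2\Delta}$.

Let $P_t$ be the transition semigroup. Whether or not the chain is reversible, the last sum equals $-\frac{d}{dt}\operatorname{Var}_\mu(P_tf)$ at $t=0$. Hence $\operatorname{Var}_\mu(P_tf)\le e^{-t/t_0}\operatorname{Var}_\mu f$.

By (5) and (12), $\min_\sigma\mu(\sigma)\ge e^{-CN}$. Taking $f$ to be an indicator function, the total variation distance at time $t$, from any initial state, is at most $e^{CN-t/(2t_0)}$. This is below $1/N$ once $t\ge CNt_0$. ∎
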